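# FedFEC: Exact Asymptotic Trade-offs among Fairness, Accuracy and Rényi Privacy in Parametric Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning (FL) has to balance accuracy against the variance of client losses. Fairness-aware clipping has been proposed for this purpose, but neither the best clipping rule nor the best possible balance was known. We determine both, with exact asymptotic constants, for smooth parametric client distributions of fixed dimension. Each client holds a Poisson number of records with mean $n$ and guarantees $\rho$-concentrated Rényi privacy against the server, under addition or removal of a record. The product $\rho n$ is held fixed, so that privacy noise and sampling error have the same order. As $n\to\infty$, the local minimax excess of the variance-penalized loss over all interactive protocols is given by a convex program. A two-round algorithm, FedFEC, approaches it by projecting preconditioned scores onto ellipsoids. For fixed $\rho$ and many clients, our bounds differ by the factor $(e^{2\rho}-1)/(2\rho)$. For growing $n$ we also find the whole accuracy–disparity region. Finally, for high-dimensional Gaussian location models, under growth conditions, we give a closed form that is exact at every privacy level.

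## 1 Introduction

In FL, clients fit one model together while their records stay local [2]. Because their distributions differ, the model may serve them unequally. A common response is to ask for uniform performance across clients [3].

The messages of a client can also reveal its records. The usual protection is differential privacy (DP), obtained by clipping each record's gradient and adding Gaussian noise [4]. These operations can themselves affect groups unequally [5, 6].

FedFDP, by Ling et al. [1], treats the two issues together. It penalizes the variance of client losses and multiplies each gradient by a loss-dependent clipping factor. Its fairness parameter is tuned through a convergence upper bound, and its trade-off between privacy and fairness is measured experimentally. Two questions remain. First, which clipping rule is best for a fairness objective, and could a different kind of protocol do better? Second, how much unfairness does privacy force at a given accuracy? Bounds that hold up to constants cannot settle these questions, since both the choice of rule and the shape of the trade-off depend on the constants.

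We answer both questions asymptotically for smooth parametric models, with Poisson dataset sizes and concentrated Rényi privacy. Our contributions are as follows.

1. We find the exact local minimax excess of the variance-penalized objective as local datasets grow with $\rho n$ fixed. The lower bound allows arbitrary interaction, data reuse and biased estimators. The upper bound uses two rounds of clipping and Gaussian noise (Theorem 1).
2. We identify the optimal clipping rule and prove that it is unique. It is a projection onto an ellipsoid, in the metric of the fairness objective (Theorem 2).
3. In the same regime we determine all attainable pairs of excess loss and disparity (Theorem 3). Under a fourth-moment condition and equal products $\rho n$, a constant-factor sacrifice in excess loss makes the inflation of disparity independent of the dimension. For scalar-weighted gradient messages at the optimum with spherical noise, the inflation is linear in the dimension when gradient directions are spread out (Theorem 4).
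4. For high-dimensional Gaussian location models, under explicit growth conditions, we obtain the exact constant at every privacy level (Theorem 5).

Section 2 states the problem and Section 3 presents FedFEC. Section 4 derives the optimal rule and the trade-off. Section 5 analyzes privacy, and Section 6 treats the Gaussian model. Longer proofs are in Appendix A and related work is in Appendix B.

## 2 Problem Formulation

There are three goals.

- **Goal 1 (Fairness):** a small variance of client losses.
- **Goal 2 (Privacy):** sample-level privacy of everything the server sees.
- **Goal 3 (Utility):** a small mean loss.

### 2.1 Fairness in FL

There are $N$ populations. Population $i$ has distribution $P_{i,\theta}$ on a standard Borel space $\mathcal X$. The unknown $\theta$ lies in an open set $\Theta\subseteq\mathbb R^p$, and it may contain a separate block for each population. We write $\mathbb E_i$ for expectation under $P_{i,\theta}$.

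Each population is held by $m$ clients, and $m=1$ is the usual setting with $N$ clients. A client of population $i$ holds a multiset of $\mathrm{Poisson}(n_i)$ independent records, independently of the other clients. Put $M=m\sum_i n_i$ and $p_i=mn_i/M$.

For a model $w$ in a compact convex set $\mathcal W\subset\mathbb R^d$, let $F_i(w)=\mathbb E_i f(w,\xi)$. The population version of the objective of [1] is given by

$$F=\sum_i p_iF_i,\qquad \Psi=\sum_i p_i(F_i-F)^2,\qquad H_\lambda=F+\frac\lambda2\Psi\quad(\lambda\ge0).$$

**Assumption 1.** The square root $q_{i,\theta}$ of the density of $P_{i,\theta}$ is continuously differentiable in $\theta$ as a map into $L^2$. With scores $s_i=2\nabla_\theta q_{i,\theta}/q_{i,\theta}$, the information $\mathcal I=\sum_ip_i\mathbb E_i s_is_i^\top$ is positive definite. The map $\theta\mapsto(P_{1,\theta},\dots,P_{N,\theta})$ is injective.

**Assumption 2.** Each $F_i$ is $C^2$ in $(w,\theta)$. For every $\theta$, the function $H_\lambda$ has a unique minimizer $w(\theta)$. It is interior to $\mathcal W$, and the Hessian $W=W(\theta)$ there is positive definite.

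No convexity is assumed. By the implicit function theorem $w(\theta)$ is $C^1$, and we call its Jacobian $B=B(\theta)$. We write $\langle x,y\rangle_W=x^\top Wy$, and we denote the excess objective by

$$\ell(w,\theta)=H_\lambda(w)-H_\lambda(w(\theta)).$$

### 2.2 DP Guarantee in FL

A protocol has any finite number of rounds. Each message is computed by one client from its data, its private coins and the transcript so far. The transcript $Z$ includes the public coins and the output $\hat w\in\mathcal W$. As in [1], there is no secure aggregation.

**Definition 1 (zCDP [7]).** A protocol is *private* with budgets $\rho_i$ if the following holds for all inputs. Adding or removing one record at a client of population $i$ changes the law of $Z$ by at most $a\rho_i$ in Rényi divergence of order $a$, for every $a\ge1$.

**Asymptotic regime.** We let $M\to\infty$ while the model, the weights $p_i$ and the numbers

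$$\kappa_i=2\rho_in_i\in(0,\infty)$$

stay fixed. We assume $\bar\rho=\limsup\max_i\rho_i<\infty$. If the local datasets grow, then $\bar\rho=0$. The regime also includes fixed $n_i$ and $\rho_i$ with $m\to\infty$. Define

$$\gamma(\rho)=\frac{2\rho}{e^{2\rho}-1},\qquad\gamma(0)=1.$$

## 3 FedFEC: Equipping FL with Fair Ellipsoidal Clipping

### 3.1 Clipping Strategy

A *clipping pair* $(\psi,Q)$ is a measurable map $\psi:\mathcal X\to\mathbb R^d$ and a matrix $Q\succeq0$ with $\psi(\xi)\psi(\xi)^\top\preceq Q$ for all $\xi$. Equivalently, $\psi$ takes its values in the ellipsoid $\mathcal E(Q)=\{Q^{1/2}z:\|z\|\le1\}$. A client with data $D$ and budget $\rho$ uses the pair by uploading

$$\sum_{\xi\in D}\psi(\xi)+\mathcal N\big(0,\,Q/(2\rho)\big).\tag{1}$$

A *design* at $\theta$ is a family of clipping pairs $(\psi_i,Q_i)_{i\le N}$ such that

$$\sum_ip_i\,\mathbb E_i[\psi_is_i^\top]=B.\tag{2}$$

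Condition (2) says that the sum of all uploads, divided by $M$, follows $w(\theta)$ to first order. That normalized sum has covariance $\Sigma/M$, where

$$\Sigma=\sum_ip_i\Big(\mathbb E_i[\psi_i\psi_i^\top]+\frac{Q_i}{\kappa_i}\Big).$$

The central quantity of this paper is

$$\mathcal R(\theta)=\min_{\text{designs at }\theta}\operatorname{tr}(W\Sigma).\tag{3}$$

This is a convex program, since $\psi\mapsto\psi\psi^\top$ is convex in the semidefinite order. Theorem 2 shows that the minimum is attained.

### 3.2 Overall Algorithm

The best design depends on $\theta$, so FedFEC first spends a small share of the data and budget on a pilot estimate.

> **Algorithm 1: FedFEC**
>
> **Input:** a compact $\Theta_0\subset\Theta$; a pilot share $\alpha$; bounded pilot statistics $\varphi_i$; finitely many balls with centers $\theta_j$ and radii $r_j$ covering $\Theta_0$; an optimal design $(\psi_i^j,Q_i^j)$ at each $\theta_j$.
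>
> 1. **Local.** Mark each record independently with probability $\alpha$. Upload (1) for the marked records, with the pair $(\varphi_i,\|\varphi_i\|_\infty^2\mathbf I)$ and budget $\alpha\rho_i$.
> 2. **Server.** Divide the sum of the uploads by $\alpha M$. Choose $\tilde\theta\in\Theta_0$ so that $\sum_ip_i\mathbb E_{i,\tilde\theta}\varphi_i$ is nearest to the result. Broadcast a $j$ with $\|\tilde\theta-\theta_j\|<r_j$.
> 3. **Local.** Upload (1) for the unmarked records, with the pair $(\psi_i^j,Q_i^j)$ and budget $(1-\alpha)\rho_i$.
> 4. **Server.** Let $\hat\mu$ be the sum of these uploads divided by $(1-\alpha)M$, and let $\mu_j(\theta)=\sum_ip_i\mathbb E_{i,\theta}\psi_i^j$. Output the projection of $w(\tilde\theta)+\hat\mu-\mu_j(\tilde\theta)$ onto $\mathcal W$.

**Theorem 1 (Optimality of FedFEC).** Let Assumptions 1 and 2 hold, in the regime of Section 2.2.

(a) For every $\theta_0$, every neighborhood $U$ of $\theta_0$ and every sequence of private protocols,

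$$\liminf_{M\to\infty}\ \sup_{\theta\in U}\ 2M\,\mathbb E_\theta\,\ell(\hat w,\theta)\ \ge\ \gamma(\bar\rho)\,\mathcal R(\theta_0).$$

(b) FedFEC is private. For every compact $\Theta_0$ and every $\eta>0$, its inputs can be chosen so that, for all large $M$,

$$2M\,\mathbb E_\theta\,\ell(\hat w,\theta)\le\mathcal R(\theta)+\eta\qquad\text{for all }\theta\in\Theta_0.$$

The proof is in Appendices A.1 and A.2. Since $\mathcal R$ is continuous, the bounds match when local datasets grow. They are also close at practical fixed budgets. For example, $\rho=0.02$ implies $(0.98,10^{-5})$-DP by the conversion in [7], and the bounds then differ by less than 2.1%.

## 4 Finding the Optimal Clipping Rule

### 4.1 Optimal Rule

For a $d\times p$ matrix $A$, define a supremum over clipping pairs:

$$h_i(A)=\sup_{(\psi,Q)}\Big\{2\,\mathbb E_i\langle\psi,As_i\rangle_W-\mathbb E_i\|\psi\|_W^2-\frac{\operatorname{tr}(WQ)}{\kappa_i}\Big\}.\tag{4}$$

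Completing the square gives

$$h_i(A)=\mathbb E_i\|As_i\|_W^2-\min_{Q\succeq0}\Big\{\mathbb E_i\operatorname{dist}_W\big(As_i,\mathcal E(Q)\big)^2+\frac{\operatorname{tr}(WQ)}{\kappa_i}\Big\}.\tag{5}$$

The minimum in (5) weighs the part of the score that is clipped away against the noise.

**Theorem 2 (Optimal clipping).** Under Assumptions 1 and 2,

$$\mathcal R(\theta)=\max_A\Phi(A),\qquad\Phi(A)=2\operatorname{tr}(A^\top WB)-\sum_ip_ih_i(A).$$

Let $A^*$ be a maximizer, and let $Q_i$ attain the minimum in (5) at $A^*$. Then

$$\psi_i(\xi)=\text{the point of }\mathcal E(Q_i)\text{ nearest to }A^*s_i(\xi)\text{ in }\|\cdot\|_W$$

defines an optimal design. The optimal $\psi_i$ are unique up to null sets. Moreover, $h_i$ is jointly continuous in $(A,W,\theta)$, and $\mathcal R$ is continuous.

**Proof.** By (2) and (4), $\Phi(A)\le\operatorname{tr}(W\Sigma)$ for every $A$ and every design.

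The expression minimized in (5) is continuous and coercive in $Q$. Hence (4) has a maximizer $(\psi^A,Q^A)$, in which $\psi^A$ is the projection of $As_i$ onto $\mathcal E(Q^A)$.

The function $h_i$ is finite, convex and homogeneous of degree two. It is positive unless $As_i=0$ almost surely, as one sees by taking for $\psi$ a small multiple of a truncation of $As_i$. Since $\mathcal I\succ0$, we get $\sum_ip_ih_i(A)\ge c\|A\|^2$ with $c>0$. So $\Phi$ has a maximizer $A^*$.

Clipping pairs form a convex set, and the objective in (4) is an affine function minus $\mathbb E_i\|\psi\|_W^2$. Its value at any pair $(\psi,Q)$ is therefore at most $h_i(A)-\mathbb E_i\|\psi-\psi^A\|_W^2$. Apply this at $A$ and at $A'$, add, and use Cauchy–Schwarz:

$$\mathbb E_i\|\psi^A-\psi^{A'}\|_W^2\le\mathbb E_i\|(A-A')s_i\|_W^2.$$

The difference $h_i(A')-h_i(A)$ lies between $2\mathbb E_i\langle\psi^A,(A'-A)s_i\rangle_W$ and $2\mathbb E_i\langle\psi^{A'},(A'-A)s_i\rangle_W$. Thus $h_i$ is differentiable, with gradient $2W\,\mathbb E_i[\psi^As_i^\top]$.

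The equation $\nabla\Phi(A^*)=0$ is now exactly (2). Substituting it into $\Phi$ gives $\Phi(A^*)=\operatorname{tr}(W\Sigma)$, which proves optimality. Uniqueness follows from the strict convexity of $\mathbb E_i\|\psi_i\|_W^2$.

For continuity, note that $\nabla q_{i,\theta}=0$ almost everywhere on $\{q_{i,\theta}=0\}$. The expected squared distance in (5) therefore equals

$$\int\operatorname{dist}_W\big(2A\nabla q_{i,\theta},\,q_{i,\theta}\,\mathcal E(Q)\big)^2.$$

This is jointly continuous in $(A,W,\theta,Q)$ by Assumption 1. Locally, the minimizing $Q$ stay in a compact set, so $h_i$ is jointly continuous. The constant $c$ above can then be chosen locally uniformly, so $\mathcal R$ is continuous. ∎

The proof applies to any output dimension, any $W\succ0$ and any $B$. Two special cases show how the rule relates to fair-clipping.

**Likelihood losses.** For a correctly specified negative log-likelihood, $s_i$ is minus the per-sample gradient at the true parameter. When $Q_i\succ0$, the rule is

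$$\psi_i=\big(\mathbf I+\nu\,W^{-1}Q_i^{-1}\big)^{-1}A^*s_i,$$

where $\nu=\nu(\xi)\ge0$ is the least value that places $\psi_i$ in $\mathcal E(Q_i)$. The clipping factor is thus a matrix, whereas that of [1] is a scalar.

**No distributional model.** Let $\mathcal X$ be finite, and let the $P_i$ range independently over all positive distributions. The scores then span all mean-zero functions. Differentiating the stationarity equation $\sum_ip_i(1+\lambda(F_i-F))\nabla F_i=0$ shows that (2) forces

$$\psi_i(\xi)=c_i-W^{-1}\Big[\big(1+\lambda(F_i-F)\big)\nabla f(w,\xi)+\lambda f(w,\xi)\,(\nabla F_i-\nabla F)\Big]$$

at $w=w(\theta)$, for constant vectors $c_i$. A record's loss enters additively and shares one message with its gradient.

### 4.2 Optimal Trade-off between Fairness and Accuracy

In this subsection Assumption 2 is imposed with $\lambda=0$, so $w(\theta)$ minimizes $F$. The *disparity* $\tilde\Psi(w)$ is the $p$-weighted variance of the numbers $F_i(w)-F_i(w(\theta))$. It equals $\Psi(w)$ whenever the optimum is perfectly fair.

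Fix $\theta_0$ and evaluate all derivatives at $w(\theta_0)$. Let

$$G=\sum_ip_i\nabla F_i\nabla F_i^\top,\qquad k=\operatorname{rank}G\le N-1.$$

A pair $(a,u)$ is *attainable* if, for every $\eta>0$, there are private protocols and a neighborhood of $\theta_0$ on which, for all large $M$,

$$M\,\mathbb E_\theta\big[F(\hat w)-F(w(\theta))\big]\le a+\eta,\qquad M\,\mathbb E_\theta\tilde\Psi(\hat w)\le u+\eta.$$

**Theorem 3 (Trade-off region).** Let $\mathcal D$ be the closure of the set of pairs $(a,u)$ such that

$$a\ge\tfrac12\operatorname{tr}(\nabla^2F\,\Sigma),\qquad u\ge\operatorname{tr}(G\Sigma)$$

for some design at $\theta_0$. Every pair in $\mathcal D$ is attainable. If $\bar\rho=0$, no other pair is attainable.

**Proof.** Attainability is proved at the end of Appendix A.2.

For the converse, apply Appendix A.1 to the loss $F-F(w(\theta))+\frac\lambda2\tilde\Psi$. It vanishes only at $w(\theta)$, where its Hessian is $\nabla^2F+\lambda G$. So every attainable pair satisfies

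$$2a+\lambda u\ge\min_{(a',u')\in\mathcal D}(2a'+\lambda u')\qquad\text{for all }\lambda\ge0.$$

The set $\mathcal D$ is closed, convex and upward closed. A point outside it is strictly separated from it by a linear functional with nonnegative coefficients. Since $\mathcal D\subseteq[0,\infty)^2$, the coefficient of $a$ can be made positive by a small increase. Such a point therefore violates one of the displayed inequalities. ∎

Without privacy, the efficient covariance $\Sigma_0=B\mathcal I^{-1}B^\top$ is best for both criteria at once. Its disparity is $u_0=\operatorname{tr}(G\Sigma_0)$. Let $a^*$ be the smallest first coordinate in $\mathcal D$.

We compare the optimum with messages of the form used by DP-SGD and fair-clipping. A client splits its budget into finitely many shares $\tau_r$. Message $r$ is a sum of vectors $\omega_r(\xi)\nabla f(w(\theta_0),\xi)$ of norm at most one, plus spherical noise. The scalar weights $\omega_r$ are arbitrary, and the server may apply any matrices $A_r$. This gives

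$$\psi=\sum_rA_r\,\omega_r\nabla f,\qquad Q=\sum_r\frac{A_rA_r^\top}{\tau_r},\qquad\sum_r\tau_r=1.$$

We call a design *scalar* if all its pairs have this form.

**Theorem 4 (Dependence on the dimension).** Suppose that $\kappa_i=\kappa$ for all $i$.

(a) If $\mathbb E_i(v^\top s_i)^4\le\beta\,(\mathbb E_i(v^\top s_i)^2)^2$ for all $v$ and $i$, then for every $t\in(0,1)$ the following pair is attainable:

$$\Big(\frac{a^*}{1-t},\ \ u_0\Big(1+\sqrt{\frac{\beta k}{t\kappa}}\Big)^2\Big).$$

(b) Let $\hat g=\nabla f/\|\nabla f\|$, with $0/0=0$. If $\mathbb E_i\hat g\hat g^\top\preceq\zeta\mathbf I$ for all $i$, then every scalar design has

$$\operatorname{tr}(G\Sigma)\ge u_0\Big(1+\frac1{\zeta\kappa}\Big).$$

The proof is in Appendix A.3. When gradient directions are spread out, $\zeta=O(1/d)$. The factor in (b) then grows linearly in $d$, however the weights depend on the loss. The factor in (a) does not involve $d$.

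## 5 Privacy Analysis

We first check the privacy of FedFEC. We then bound what any private protocol can convey.

### 5.1 Privacy Loss of FedFEC

Message (1) is $Q^{1/2}$ times a sum of vectors of norm at most one with added noise $\mathcal N(0,\mathbf I/(2\rho))$. It is therefore $\rho$-zCDP [7].

For neighboring inputs, couple the marks of the common records. Given all marks, adaptive composition bounds the privacy loss by $\alpha\rho_i+(1-\alpha)\rho_i=\rho_i$. Averaging over the marks preserves the bound, because Rényi divergence is jointly quasi-convex.

### 5.2 Cost of Privacy for One Client

The next lemma extracts a clipping pair from an arbitrary private statistic. Its first step is the Hammersley–Chapman–Robbins argument that Nikolov and Tang [8] use for unbiased mean estimation.

**Lemma 1 (Key lemma).** Let $D$ be a Poisson process with intensity $nP$, and let $Z_D$ be the output of a mechanism on $D$. Suppose that $\chi^2(Z_{D+\xi}\,\|\,Z_D)\le\chi$ for all datasets $D$ and records $\xi$. For every square-integrable $T=T(Z_D)\in\mathbb R^d$, there is a clipping pair $(\psi,Q)$ such that

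$$\operatorname{Cov}\Big(T,\sum_{\xi\in D}y(\xi)\Big)=n\,\mathbb E_P[\psi y]\quad\text{for all }y\in L^2(P),\tag{6}$$

$$\operatorname{Cov}(T)\succeq n\,\mathbb E_P[\psi\psi^\top]+Q/\chi.\tag{7}$$

**Proof.** Let $g(D)$ and $V(D)$ be the mean and covariance of $T$ on input $D$. They are finite for almost every $D$. For such $D$ and all $\xi$ and $x$, Cauchy–Schwarz applied to the likelihood ratio gives

$$\big(x^\top(g(D+\xi)-g(D))\big)^2\le\chi\;x^\top V(D)\,x.$$

Define $\psi(\xi)=\mathbb E[g(D+\xi)-g(D)]$ and $Q=\chi\,\mathbb EV(D)$. By Jensen's inequality, $(\psi,Q)$ is a clipping pair.

The Mecke equation [11, Theorem 4.1] states that $\mathbb E\sum_{\xi\in D}v(\xi,D)=n\int\mathbb E\,v(\xi,D+\xi)\,P(d\xi)$ whenever the left side converges absolutely. Taking $v(\xi,D)=y(\xi)g(D)$ and subtracting the product of the means gives (6).

Let $\Lambda=\sum_{\xi\in D}\psi(\xi)$. By (6), $\operatorname{Cov}(g,\Lambda)=n\,\mathbb E_P\psi\psi^\top=\operatorname{Cov}(\Lambda)$. Hence $\operatorname{Cov}(g)-\operatorname{Cov}(\Lambda)=\operatorname{Cov}(g-\Lambda)\succeq0$. Since $\operatorname{Cov}(T)=\operatorname{Cov}(g)+\mathbb EV$, we obtain (7). ∎

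### 5.3 Cost of Privacy for a Protocol

Fix $\theta$. For a client $c$ of population $i$, let $S_c$ be the sum of $s_i$ over its records. Put $S=\sum_cS_c$, $\bar S_c=\mathbb E_\theta[S_c\mid Z]$ and $\bar S=\sum_c\bar S_c$.

The datasets remain independent conditionally on $Z$. This is the rectangle property of protocols (see [13]): given the past transcript, conditioning on a new message changes only the law of its sender's data and coins. Hence $\mathbb E\,\bar S_c\bar S_{c'}^\top=\mathbb E\,S_cS_{c'}^\top=0$ for $c\ne c'$, and

$$\mathbb E\,\bar S\bar S^\top=\sum_c\mathbb E\,\bar S_c\bar S_c^\top.\tag{8}$$

We may also regard $Z$ as a mechanism applied to the data of $c$ alone, with the other datasets as internal randomness. By joint convexity, its neighboring outputs have $\chi^2$ divergence at most $e^{2\rho_i}-1$ and KL divergence at most $\rho_i$.

**Lemma 2.** For every private protocol, every $A$ and every $W\succ0$,

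$$\mathbb E_\theta\|A\bar S\|_W^2\le M\sum_i\frac{p_i\,h_i(A)}{\gamma(\rho_i)}.$$

**Proof.** Apply Lemma 1 to client $c$ with $T=A\bar S_c$ and $\chi=e^{2\rho_i}-1$. Write $\gamma=\gamma(\rho_i)\le1$, so that $n_i\chi=\kappa_i/\gamma$. Since $T$ is the conditional expectation of $AS_c$,

$$\begin{aligned}\mathbb E\|T\|_W^2&=2\,\mathbb E\langle T,AS_c\rangle_W-\mathbb E\|T\|_W^2\\&\le n_i\Big(2\,\mathbb E_i\langle\psi,As_i\rangle_W-\gamma\,\mathbb E_i\|\psi\|_W^2-\gamma\,\frac{\operatorname{tr}(WQ)}{\kappa_i}\Big)\le\frac{n_i\,h_i(A)}{\gamma}.\end{aligned}$$

The last step uses the pair $(\gamma\psi,\gamma^2Q)$ in (4). Now sum over the clients using (8). ∎

## 6 Case Study: Gaussian Clients

Let each of $N$ clients have budget $\rho$ and hold $\mathrm{Poisson}(n)$ records from $\mathcal N(\theta+b_i,\mathbf I_d)$. The offsets $b_i$ are known, have equal norms and sum to zero. We assume that $G=\frac1N\sum_ib_ib_i^\top$ is diagonal. Take $\theta\in\mathcal W=[-1,1]^d$ and $f(w,\xi)=\frac12\|w-\xi\|^2$. The optimum $w=\theta$ is perfectly fair, and

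$$\Psi(w)=(w-\theta)^\top G(w-\theta),\qquad\ell(w,\theta)=\tfrac12\|w-\theta\|_W^2,\qquad W=\mathbf I+\lambda G.$$

**Impact of the clipping rule.** Take $N=2$, $b_{1,2}=\pm e_1$, $\kappa=1$, $d\ge4$ and an interior $\theta_0$. Then $k=u_0=1$ and $\beta=3$.

For a unit vector $v$, the component of $\nabla f$ along $v$ has second moment at most 2. It is independent of the orthogonal part, whose inverse squared norm has mean at most $1/(d-3)$. So we may take $\zeta=2/(d-3)$.

By Theorem 4 with $t=1/2$, the pair $(2a^*,12)$ is attainable in every dimension. Every scalar design has disparity at least $(d-1)/2$.

**Impact of the privacy level.** We now leave the regime of Section 2.2 and allow all of $N,n,d,\rho,\lambda$ and the offsets to vary.

**Theorem 5 (Every privacy level).** Let $R^*$ be the infimum over private protocols of $\sup_\theta\mathbb E_\theta\,\ell(\hat w,\theta)$ in this model. For all parameter values,

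$$2R^*\ge\frac{\operatorname{tr}W}{N(n+1)+2\pi^2}+\frac{(\operatorname{tr}W^{1/2})^2}{2\rho Nn(n+2)+2\pi^2d}.$$

Let $r_W=\operatorname{tr}W^{1/2}/\|W^{1/2}\|_{\rm op}$. If $n$, $\rho Nn^2/d$ and $r_W/\log(Nn)$ all tend to infinity, then

$$2R^*=(1+o(1))\Big[\frac{\operatorname{tr}W}{Nn}+\frac{(\operatorname{tr}W^{1/2})^2}{2\rho Nn^2}\Big].\tag{9}$$

The proof is in Appendix A.4. The sampling term in (9) is affine in $\lambda$. The privacy term is strictly concave in $\lambda$ unless $G$ is a multiple of $\mathbf I$. In this model, privacy alone is what makes fairness compete with accuracy.

## 7 Limitations and Future Work

Theorems 1–4 are asymptotic and require a known parametric family. Poisson sizes and add/remove adjacency are used in Lemma 1, and we do not treat replacement adjacency. Our lower bounds concern Rényi privacy and do not cover all $(\epsilon,\delta)$-DP protocols.

At fixed $\rho$, the factor $\gamma(\rho)$ remains outside the setting of Theorem 5. Theorem 4(b) concerns gradient messages evaluated at the optimum and is not an analysis of the whole FedFDP trajectory. We give no running-time bound for solving (3) and report no experiments.

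## 8 Conclusion

For smooth parametric FL with growing Poisson datasets and $\rho n$ fixed, no interactive zCDP protocol asymptotically improves on per-record clipping with Gaussian noise. The best rule projects a preconditioned score onto an ellipsoid determined by the fairness objective. The same family of rules gives the entire trade-off between accuracy and disparity.

## A Appendix

### A.1 Proof of Theorem 1(a)

We use the van Trees method [12]. The argument needs only the following facts about $\ell$. It is continuous and nonnegative, and it vanishes only at the interior point $w(\theta)$, which is $C^1$ in $\theta$. Its Hessian in $w$ is jointly continuous and is positive definite at $w(\theta)$. Throughout, $W=W(\theta_0)$.

**Step 1: reduction to quadratic loss.** Fix $\eta\in(0,1)$. Choose a small $W$-ball around $w(\theta_0)$ on which the Hessian is at least $(1-\eta)W$ for all $\theta$ near $\theta_0$. Outside this ball, $\ell\ge c>0$ for all $\theta$ near $\theta_0$.

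Let $T$ be the $W$-projection of $\hat w$ onto a smaller concentric ball whose squared diameter is at most $2c$. If $\theta$ is close enough to $\theta_0$, then $w(\theta)$ lies in the smaller ball. Whether $\hat w$ is inside or outside the larger ball, we get

$$2\,\ell(\hat w,\theta)\ge(1-\eta)\,\|T-w(\theta)\|_W^2.$$

**Step 2: integration by parts.** Draw $\theta$ from a density $\varpi$ whose square root is smooth and supported in a small ball around $\theta_0$.

The dataset sizes have laws that do not depend on $\theta$, and $T$ is bounded. Conditioning on the sizes and using Assumption 1 shows that $\mathbb E_\theta T$ is $C^1$, with Jacobian $\mathbb E_\theta[TS^\top]$. Integrate the derivative of $\varpi(\theta)(\mathbb E_\theta T-w(\theta))$ and use $\mathbb E_\theta S=0$:

$$\mathbb E\big[(T-w(\theta))(\bar S+\nabla\log\varpi)^\top\big]=\mathbb E\,B(\theta).\tag{10}$$

Here $S$ has been replaced by $\bar S$, which is valid because $T$ is a function of $Z$.

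**Step 3: the bound.** Put $Y=A(\bar S+\nabla\log\varpi)$. Since $\mathbb E_\theta\bar S=0$, we have $\mathbb E\|Y\|_W^2=\mathbb E\|A\bar S\|_W^2+O(1)$. By (10) and Lemma 2,

$$\begin{aligned}M\,\mathbb E\|T-w(\theta)\|_W^2&\ge2\,\mathbb E\langle T-w(\theta),Y\rangle_W-\frac1M\mathbb E\|Y\|_W^2\\&\ge2\operatorname{tr}(A^\top W\,\mathbb EB)-\sum_i\frac{p_i\,\mathbb E\,h_i(A)}{\gamma(\rho_i)}-O(1/M).\end{aligned}$$

Take $A=\gamma(\bar\rho)A^*$, with $A^*$ from Theorem 2 at $\theta_0$. Let $M\to\infty$, and then shrink the support of $\varpi$. By the homogeneity and continuity of $h_i$, the resulting lower bound is $\gamma(\bar\rho)\Phi(A^*)=\gamma(\bar\rho)\mathcal R(\theta_0)$. Finally let $\eta\to0$. ∎

### A.2 Proof of Theorem 1(b)

Privacy was shown in Section 5.1. We use that, for bounded $\psi$, the map $\theta\mapsto\mathbb E_{i,\theta}\psi$ is $C^1$ with Jacobian $\mathbb E_i[\psi s_i^\top]$.

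**Step 1: the pilot.** We construct bounded $\varphi_i$ for which $\nu(\theta)=\sum_ip_i\mathbb E_{i,\theta}\varphi_i$ satisfies $\|\nu(\theta)-\nu(\theta')\|\ge c\|\theta-\theta'\|$ on $\Theta_0$.

At any point, scores truncated at a high level give a mean map whose Jacobian is close to $\mathcal I$ and hence invertible. That map satisfies such an inequality on a small open ball. Cover $\Theta_0$ by finitely many of these balls $O_l$.

The compact set $\Theta_0^2\setminus\bigcup_lO_l\times O_l$ misses the diagonal. By injectivity and continuity, finitely many indicator statistics separate all its pairs by a fixed margin. Stack all these statistics to form $\varphi_i$.

The normalized pilot sum has mean $\nu(\theta)$. It consists of a Poisson sum of bounded terms and Gaussian noise of variance $O(1/M)$. Hence, uniformly on $\Theta_0$,

$$\mathbb E\|\tilde\theta-\theta\|^4\le C_\alpha^2/M^2.\tag{11}$$

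The constant $C_\alpha$ does not depend on the balls chosen next.

**Step 2: the cover.** For an optimal design at $\theta_j$, let $\Sigma_j(\theta)$ be its matrix $\Sigma$ with expectations taken under $\theta$. By (2), the Jacobian of $w-\mu_j$ vanishes at $\theta_j$. Using also the continuity of $\mathcal R$, we can choose $r_j$ so that two properties hold on the ball of radius $2r_j$:

- $w-\mu_j$ is Lipschitz with constant $\sqrt{\alpha/C_\alpha}$;
- $\operatorname{tr}(W(\theta)\Sigma_j(\theta))\le\mathcal R(\theta)+\alpha$.

Such a radius exists at every point, so finitely many of the balls of radius $r_j$ cover $\Theta_0$.

**Step 3: the error.** Before the final projection, the error is

$$e=\big(\hat\mu-\mu_j(\theta)\big)+b,\qquad b=(w-\mu_j)(\tilde\theta)-(w-\mu_j)(\theta).$$

By Poisson thinning, the unmarked records are independent of the pilot. Given the pilot, the first term has mean zero and covariance at most $\Sigma_j(\theta)/((1-\alpha)^3M)$.

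By (11), both $\theta$ and $\tilde\theta$ lie within $2r_j$ of $\theta_j$ except with probability $O(M^{-2})$. The vector $b$ is always bounded. Therefore, uniformly on $\Theta_0$, we have $\mathbb E\|e\|^4=O(M^{-2})$ and

$$M\,\mathbb E\|e\|_{W(\theta)}^2\le\frac{\mathcal R(\theta)+\alpha}{(1-\alpha)^3}+\alpha\|W(\theta)\|_{\rm op}+o(1).$$

The projection is inactive for small $e$, and $\ell$ is bounded. So for every $\delta>0$, Taylor's theorem gives

$$2\,\ell(\hat w,\theta)\le\|e\|_{W(\theta)}^2+\delta\|e\|^2+C'_\delta\|e\|^4$$

uniformly on $\Theta_0$. Choosing $\alpha$ and then $\delta$ small proves the claim. ∎

**Attainability in Theorem 3.** Let $\Theta_0$ be a closed ball around $\theta_0$, and always use one given design at $\theta_0$ in the second round. For small $\alpha$, the same computation gives $M\,\mathbb E\,ee^\top\preceq\Sigma+\eta\mathbf I$ on a small neighborhood of $\theta_0$. Now expand $F$ and $\tilde\Psi$ as above. Their Hessians at the optimum are $\nabla^2F$ and $2G$. ∎

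### A.3 Proof of Theorem 4

**Part (a).** We may assume $k\ge1$. Write $G=L^\top L$, where $L$ is $k\times d$ of rank $k$. We first design a message for $Lw(\theta)$ alone. To do so, apply Theorem 2 in $\mathbb R^k$, with $(\mathbf I,LB,t\kappa)$ in place of $(W,B,\kappa)$.

Let $Y=As_i$, scaled so that $\mathbb E_i\|Y\|^2=1$. The moment condition and Cauchy–Schwarz give $\mathbb E_i\|Y\|^4\le\beta$. Consider the clipping pair

$$\psi=Y\,(1+\|Y\|^2/\tau^2)^{-1/2},\qquad Q=\tau^2\mathbf I_k.$$

Let $x=\mathbb E_i\langle\psi,Y\rangle$. Then $\mathbb E_i\|\psi\|^2\le1$. Jensen's inequality, under the law tilted by $\|Y\|^2$, gives $x\ge(1+\beta/\tau^2)^{-1/2}$. Using the best multiple of this pair in (4),

$$\frac1{h_i(A)}\le\frac{1+k\tau^2/(t\kappa)}{x^2}\le\Big(1+\frac\beta{\tau^2}\Big)\Big(1+\frac{k\tau^2}{t\kappa}\Big).$$

The minimum over $\tau$ is $K=(1+\sqrt{\beta k/(t\kappa)})^2$. By homogeneity, $h_i(A)\ge\mathbb E_i\|As_i\|^2/K$ for all $A$. So there is a design $(\psi_i^2,Q_i^2)$ for this problem whose cost is at most

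$$\max_A\big\{2\operatorname{tr}(A^\top LB)-\operatorname{tr}(A\mathcal IA^\top)/K\big\}=Ku_0.$$

Next let $(\psi_i^1,Q_i^1)$ be a design that attains $a^*$. By Cauchy–Schwarz,

$$\psi_i^\sharp=(\psi_i^1,\psi_i^2),\qquad Q_i^\sharp=\operatorname{diag}\big(Q_i^1/(1-t),\ Q_i^2/t\big)$$

is a clipping pair. For any $d\times k$ matrix $C$, put $X=[\,\mathbf I-CL,\ C\,]$. Then $(X\psi_i^\sharp,XQ_i^\sharp X^\top)$ is a design, because $(\mathbf I-CL)B+CLB=B$.

Its matrix $\Sigma$ is the covariance of $Y_1+C(Y_2-LY_1)$, where $(Y_1,Y_2)$ has covariance $\sum_ip_i(\mathbb E_i\psi_i^\sharp\psi_i^{\sharp\top}+Q_i^\sharp/\kappa)$. The least-squares choice of $C$ minimizes this covariance in the semidefinite order. Comparison with $C=0$ bounds the excess loss by $a^*/(1-t)$. Comparison with a right inverse $C$ of $L$ bounds the disparity by $\operatorname{tr}\operatorname{Cov}(Y_2)\le Ku_0$. Theorem 3 now gives attainability.

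**Part (b).** For a scalar pair and any vector $x$,

$$\big(\mathbb E_i(x^\top\psi)^2\big)^{1/2}\le\sqrt\zeta\sum_r\|A_r^\top x\|\le\big(\zeta\,x^\top Qx\big)^{1/2}.$$

Thus $Q_i\succeq\mathbb E_i\psi_i\psi_i^\top/\zeta$. Also, (2) and Cauchy–Schwarz give $\sum_ip_i\mathbb E_i\psi_i\psi_i^\top\succeq\Sigma_0$. Hence $\Sigma\succeq(1+1/(\zeta\kappa))\Sigma_0$. ∎

### A.4 Proof of Theorem 5

Let $W_l$ denote the diagonal entries of $W$.

**Lower bound.** Fix $\theta$ and a client $c$, and condition on its having $j\ge1$ records. Let $X_1,\dots,X_j$ be the centered records, which are standard Gaussian. For a coordinate $l$, define

$$T_l=\mathbb E\Big[\sum_{r\le j}X_{r,l}\;\Big|\;Z,j\Big],\qquad J_l=\mathbb E\,T_l^2\le j,\qquad Y_l=T_l-\frac{J_l}j\sum_{r\ge2}X_{r,l}.$$

By symmetry, $\mathbb E\,T_lX_{r,l}=J_l/j$. So $\mathbb E\,Y_lX_{1,l}=J_l/j$ and $\mathbb E\,Y_l^2=J_l-(j-1)J_l^2/j^2$. The squared correlation of $Y_l$ with $X_{1,l}$, taken to be zero if $J_l=0$, is

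$$\tau_l=\frac{J_l}{j^2-(j-1)J_l}\in[0,1].$$

Each $Y_l$ is a function of $(Z,X_2,\dots,X_j)$. Therefore

$$\sum_l\tau_l\le\mathbb E\big\|\mathbb E[X_1\mid Z,X_2,\dots,X_j]\big\|^2\le2\,I(X_1;Z\mid X_2,\dots,X_j)\le2\rho.$$

The second inequality holds because a law with mean $z$ has KL divergence at least $\|z\|^2/2$ from $\mathcal N(0,\mathbf I)$. The third bounds the mutual information by the KL divergence to the transcript with $X_1$ removed.

Solving for $J_l$ and using $\tau_l\le1$, we get, for every real $a$,

$$J_l=\frac{j^2\tau_l}{1+(j-1)\tau_l}\le\frac{j(j+1)\tau_l}{1+j\tau_l}\le(j+1)\,a^2+j(j+1)\tau_l\,(1-a)^2.$$

Conditioning on $j$ can only increase $\mathbb E\,\bar S_{c,l}^2$, and $\mathbb E\,j(j+1)=n(n+2)$.

Now draw $\theta$ from $\varpi=\prod_l\cos^2(\pi\theta_l/2)$, which has Fisher information $\pi^2$ in each coordinate. Average over $j$ and $\theta$, sum over the clients by (8), and use $1\le2a^2+2(1-a)^2$. This gives, for every $a$,

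$$\mathbb E\,\bar S_l^2+\pi^2\le x\,a^2+y_l\,(1-a)^2,$$

where $x=N(n+1)+2\pi^2$ and the $y_l>0$ satisfy $\sum_ly_l\le2\rho Nn(n+2)+2\pi^2d$.

The minimum of the right side over $a$ is $(1/x+1/y_l)^{-1}$. Identity (10) holds for this prior with $T=\hat w$ and $B=\mathbf I$. With Cauchy–Schwarz it gives

$$\mathbb E(\hat w_l-\theta_l)^2\ge\frac1x+\frac1{y_l}.$$

Multiply by $W_l$, sum, and use $\sum_lW_l/y_l\ge(\operatorname{tr}W^{1/2})^2/\sum_ly_l$.

**Upper bound.** Let $M=Nn$ and fix $\eta\in(0,1)$. Put $t_l=W_l^{1/2}/\operatorname{tr}W^{1/2}$ and $\|z\|_t^2=\sum_lt_lz_l^2$. Define

$$v_l=\frac1M+\frac1{2\rho Nn^2\,t_l}.$$

Then $\sum_lW_lv_l$ is the bracket in (9).

A round with center $c$, radius $R$ and budget $\rho'$ works as follows. Client $i$ clips each $\xi-b_i-c$ to the ellipsoid $\|\cdot\|_t\le R$ and uploads (1). The server adds the sum of the uploads, divided by $M$, to $c$.

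Run one round with $(c,R,\rho')=(0,3,\eta\rho)$ to get $\tilde\theta$. Run a second with $(\tilde\theta,1+2\eta,(1-\eta)\rho)$, and project the result onto the cube. By composition, this protocol is private.

Consider first the same computation without clipping, and let $M'$ be the total number of records. The error after a round is $(1-M'/M)(c-\theta)$ plus a second term. Given $M'$, that term is centered Gaussian, with coordinate variances $M'/M^2+R^2/(2\rho'Nn^2t_l)$.

Hence $\mathbb E(\tilde\theta_l-\theta_l)^4=O(v_l^2)$. In the second round, the first term therefore has second moment $O(v_l/M)$ in coordinate $l$. The final mean squared error in that coordinate is at most

$$(1+o(1))\,\frac{(1+2\eta)^2}{1-\eta}\,v_l.$$

It remains to show that clipping rarely occurs. Since $\max_lt_l=1/r_W$, Gaussian concentration shows that some centered record has $\|\cdot\|_t>1+\eta$ with probability at most $Me^{-\eta^2r_W/2}=o(1/M)$.

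Also $\sum_lt_lv_l\to0$, and $\max_lt_lv_l=o(1/r_W)$ because $r_W\le d$. Together with $\|\theta\|_t\le1$, Poisson and Gaussian concentration give $\|\tilde\theta-\theta\|_t\le\eta$ except with probability $o(1/M)$.

Outside these two events, no record is clipped in either round. On them the loss is at most $2\operatorname{tr}W$, so they contribute $o(\operatorname{tr}W/M)$. Letting $\eta\to0$ proves (9). ∎

## B Related Work

The objective $H_\lambda$ and the idea of fairness-aware clipping come from FedFDP [1]. Unequal effects of private training are documented in [5], and [6] measures them through differences in excess risk, as our $\tilde\Psi$ does. Rates are known for private worst-group risk [22], and [23] studies federated private classification under group fairness. Minimax rates for private FL are established in [14–16] up to constant or logarithmic factors, with restrictions on interaction, composition or data reuse. The van Trees method is applied to federated DP in [15]. Exact efficiency is known when privacy is asymptotically free [17] and under local DP with one record per user [18].

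The closest mathematical precursors are [8] and the theory of bounded influence. Nikolov and Tang [8] show that ellipsoidal Gaussian noise is nearly optimal among unbiased mean estimators. Program (3) resembles the optimal-influence problems of Hampel et al. [9] and Rieder [10], with an enclosing ellipsoid in place of a bound on the norm. Bounded-influence estimators are used for DP in [19]. Anisotropic clipping appears in [20, 21], where the geometry is optimized within a chosen family of algorithms, and the square-root allocation in Appendix A.4 is of the kind used in [20]. To our knowledge, earlier work does not give a constant-sharp converse over all interactive protocols for general parametric models, nor the resulting accuracy–disparity region.
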